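\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\renewcommand{\div}{\operatorname{div}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Rr}{\mathbb R}
\newcommand{\Tt}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}{Assumption}

\title[Least collision intensity with variable density or obstacles]{The least collision intensity of planar crowd flow with variable density or obstacles}
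\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the infimum of the collision functional of Ashrafyan and Gomes for stationary flows of variable density, and for flows of constant density around any number of freely chosen obstacles. The domain is planar, bounded, simply connected, and Lipschitz. Density and speed are bounded above. Flux, density, and speed are prescribed at the doors, and come from a smooth flow with positive density that stays below the speed limit. In both models, the infimum equals the minimum of a transport problem on the boundary. Entrances are matched to exits without crossings, each pair receives a lane width, and the lanes separating two boundary points must fit within the geodesic distance between them. The cost is given by areas of ellipses for variable density and by a logarithm for constant density. We realize every transport plan by routing the crowd through a Lipschitz map to a real tree and dividing it into thin lanes. As applications, we obtain an exact bottleneck law for corridors with straight ends, find an explicit variable-density minimizer on annular sectors, and show that the infimum need not be attained.
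\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Continuum models of pedestrian motion, such as \cite{Hughes,MRS}, describe a crowd by a density $m$ and a velocity $v$. In a steady state, $\div(mv)=0$. Ashrafyan and Gomes \cite{AG} proposed to compare steady flows by the rate at which nearby agents approach one another. Adapting the collision rate of Saffman and Turner \cite{ST}, they derived the functional
\begin{equation}\label{eq:C}
\cC(m,v)=\frac1\pi\int_\Omega m^2\,I(Ev)\,dX,
\qquad
I(A)=\int_0^{2\pi}\bigl(e(\theta)^\top A\,e(\theta)\bigr)^-d\theta,
\end{equation}
where $Ev$ is the symmetric gradient and $e(\theta)=(\cos\theta,\sin\theta)$. They minimized it for $m\equiv1$, on a fixed domain and with a given boundary flux. That problem is convex, and they obtained its relaxation and its dual. Variable density and the optimization of the geometry are left as open directions in \cite[Section~7]{AG}. Neither problem is convex. Moreover, vacuum and obstacles destroy the compactness in the space of functions of bounded deformation on which the existence theory of \cite{AG} rests.

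For $m\equiv1$, the functional \eqref{eq:C} is a multiple of the dissipation of a rigid-plastic material in plane strain. In that subject, Richmond and Devenpeck \cite{RD} and Hill \cite{Hill} studied \emph{ideal flows}, whose streamlines are principal directions of $Ev$; see also \cite{Wein}. Such flows achieve the classical logarithmic lower bound for the work of extrusion, in dies whose profile is designed for the purpose.

A second line of work asks when paths fit into a planar region. Cut conditions characterize feasible multiflows with terminals on one face \cite{OS} and the routing of wires of given thickness \cite{Gao}. Thick non-crossing paths are related to continuous flows in \cite{PM}, and continuous max-flow min-cut theorems appear in \cite{Strang,Backus}. The planar least gradient problem on convex domains has been reduced to transport between boundary measures in \cite{GRS,DS}. The costs in these works do not involve the gradient of the velocity.

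Here we compute the infimum of \eqref{eq:C} in two models. In the \emph{variable-density model}, $0\le m\le1$. In the \emph{dense model}, $m\equiv1$, and any finite number of obstacles may be placed in the domain at no charge. In both, $|v|\le V$, the domain is bounded, simply connected, and Lipschitz, and the flux, density, and speed are prescribed at the doors. These data must come from a smooth flow with $m>0$ and $|v|<V$ (Assumption~\ref{ass}). Our main result, Theorem~\ref{thm:main}, is the identity
\[
\inf\cC=\min_\gamma\int c(x,y,w)\,d\gamma(x,y,w).
\]
The measure $\gamma$ matches entry points $x$ to exit points $y$ without crossings, and assigns to each pair a width $w$ per unit flux. The only other constraint is that the total width of the pairs separating two boundary points does not exceed their distance in $\overline\Omega$. The cost $c$, defined in \eqref{eq:d} and \eqref{eq:c}, is the least price of narrowing a lane to width $w$ on the way from $x$ to $y$. Thus turning and shear cost nothing, and the shape of the domain matters only through the distances between its boundary points.

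The theorem has several consequences. With variable density, obstacles never lower the infimum. In the dense model, consider a corridor with straight ends, doors of widths $a$ and $b$, uniform normal flow of total flux $Q$, and a narrowest passage of width $L$. Its least collision intensity is
\[
\frac{2Q}{\pi}\log\frac{ab}{L^2},
\]
whatever the shape of the walls in between. With variable density, a narrow passage, and a high speed limit, it is better to treat identical agents unequally. For the saddle flow on the unit square, where the minimum in \cite{AG} is $2/\pi$, the infimum in both of our models is zero and is not attained. On smooth domains the infimum also vanishes if only the flux is prescribed, which explains our choice of boundary conditions.

The proof has three parts. First, we discard the shear across streamlines. What remains of $\cC$ counts the neighbors that an agent acquires along its path, and this count can be minimized exactly. Second, we show that thin lanes, separated by strips of low density or by guide rails, remove the shear and can be given independent speeds and widths. The oscillations used here are corrugations of the kind familiar from convex integration \cite{Gromov}. Third, we route the lanes. As for measured laminations \cite{MS}, a non-crossing plan has a dual real tree. The cut constraints say that the natural map from the boundary to this tree is $1$-Lipschitz. The map therefore extends to the domain \cite{AP,Kirk}, and the fibers of the extension guide the lanes.

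Section~\ref{sec:notation} collects notation, and Section~\ref{sec:functional} rewrites the functional along streamlines. Section~\ref{sec:problem} states the main theorem and proves the lower bound. Section~\ref{sec:lanes} constructs lanes, and Section~\ref{sec:routing} routes them and completes the proof. The examples are in Section~\ref{sec:examples}.

\section{Notation}\label{sec:notation}

Throughout, $\Omega\subset\Rr^2$ is a bounded simply connected Lipschitz domain. Its boundary $\Gamma$ is a Jordan curve with outer normal $\nu$ and arclength $ds$. We write $X=(X_1,X_2)$ for points of $\overline\Omega$ and $x,y,p,q$ for points of $\Gamma$. The length of a shortest path in $\overline\Omega$ from $p$ to $q$ is $d_\Omega(p,q)$.

We set $D^\perp\psi=(\partial_2\psi,-\partial_1\psi)$, so that $D^\perp\psi\cdot\nu$ is the derivative of $\psi$ along $\Gamma$. We also write $Ev=(Dv+Dv^\top)/2$, $a^\pm=\max\{\pm a,0\}$, and $\Tt=\Rr/\mathbb Z$. Lebesgue measure is denoted by $|\cdot|$, and $C$ is a constant that may vary from line to line.

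The function $I$ in \eqref{eq:C} is convex, positively homogeneous of degree one, and invariant under orthogonal conjugation. It vanishes exactly on the positive semidefinite matrices, and
\[
I(A)\le2\pi|A|,\qquad I(\diag(a,-a))=2|a|.
\]

\section{The collision functional along streamlines}\label{sec:functional}

Let $v$ be $C^1$, let $m\ge0$ be locally Lipschitz, and suppose that the flux field $F=mv$ is divergence free. Where $F\ne0$, we define the \emph{state} of the flow by
\[
\xi=(u,w):=\bigl(|v|,\,1/|F|\bigr).
\]
The first component is the speed. The second is the \emph{width} of a thin stream tube per unit of its flux, and $m=1/(uw)$. We write $w(\xi)$ for the width of a state $\xi$, and set
\[
\lambda(\xi,\dot\xi):=\frac1{\pi uw}\,I\Bigl(\diag\Bigl(\frac{\dot u}u,\frac{\dot w}w\Bigr)\Bigr).
\]
This function is subadditive and positively homogeneous in $\dot\xi$.

In an orthonormal frame whose first vector is $\tau=v/|v|$, decompose $Ev=E_0v+E_1v$ into its diagonal and off-diagonal parts. Thus $E_1v$ is the shear across streamlines.

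\begin{lemma}[Shear-free part of the functional]\label{lem:C0}
Almost everywhere on $\{F\neq0\}$,
\[
\frac1\pi m^2I(Ev)\ge\frac1\pi m^2I(E_0v)=\lambda(\xi,F\cdot D\xi).
\]
\end{lemma}

\begin{proof}
The matrix $E_0v$ is the average of $Ev$ and its conjugate under the reflection across $\tau$. This gives the inequality. Let a dot denote $v\cdot D$. The first diagonal entry of $E_0v$ is $\tau\cdot Du=\dot u/u$. Its trace is $\div v=-\dot m/m=\dot u/u+\dot w/w$. Hence $E_0v=\diag(\dot u/u,\dot w/w)$, and the identity follows from $F\cdot D\xi=m\dot\xi$.
\end{proof}

Accordingly, we define
\[
\cC_0(m,v):=\int_{\{F\ne0\}}\lambda(\xi,F\cdot D\xi)\,dX\le\cC(m,v).
\]

Fix a speed limit $V\in(0,\infty)$. The set of allowed states is
\[
K:=\begin{cases}
\{0<u\le V,\ uw\ge1\}&\text{in the variable-density model},\\
\{0<u\le V,\ uw=1\}&\text{in the dense model},
\end{cases}
\]
and $K^\circ:=K\cap\{u<V\}$. The smallest width in $K$ is $1/V$, and it occurs only at $\xi_*=(V,1/V)$. To a state we associate the ellipse
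\[
N(\xi):=\{Y\in\Rr^2:u^2Y_1^2+w^2Y_2^2<1\},\qquad |N(\xi)|=\pi m.
\]
Label the agents near a given one by their time lag $Y_1$ and their flux offset $Y_2$. In the absence of shear, $N(\xi)$ is then the set of its neighbors, after rescaling the interaction radius to one. For $\xi_i=(u_i,w_i)\in K$, define
\begin{equation}\label{eq:d}
d(\xi_0,\xi_1):=\begin{cases}
\dfrac1\pi\,\bigl|N(\xi_1)\setminus N(\xi_0)\bigr|&\text{in the variable-density model},\\[3mm]
\dfrac2\pi\,\bigl|\log(w_1/w_0)\bigr|&\text{in the dense model}.
\end{cases}
\end{equation}
The function $d$ is continuous and satisfies the triangle inequality. In the first case it is not symmetric, and $d\le1$.

\begin{lemma}[Least cost of a change of state]\label{lem:d}
In either model, the following statements hold.
\begin{enumerate}
\item[(i)] If a continuous path in $K$ from $\xi_0$ to $\xi_1$ is locally Lipschitz away from its endpoints, then its cost $\int\lambda(\xi,\dot\xi)$ is at least $d(\xi_0,\xi_1)$.
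\item[(ii)] There is a path $[\xi_0,\xi_1]_\sigma$, $0\le\sigma\le1$, from $\xi_0$ to $\xi_1$ in $K$, smooth in $(\xi_0,\xi_1,\sigma)$, with width $(1-\sigma)w_0+\sigma w_1$. Its cost is $d(\xi_0,\xi_1)$, and its reversal costs $d(\xi_1,\xi_0)$. It lies in $K^\circ$ if its endpoints do, and it is constant if they coincide.
\end{enumerate}
\end{lemma}

\begin{proof}
In the dense model, $\lambda=\frac2\pi|\dot w|/w$, and both claims are immediate.

In the variable-density model, put $M=\diag(u,w)$ and
\[
f_\phi(\xi):=|Me(\phi)|^{-2}=\bigl(u^2\cos^2\phi+w^2\sin^2\phi\bigr)^{-1}.
\]
This is the squared radius of $N(\xi)$ in the direction $e(\phi)$. Define $\theta$ by $e(\theta)=Me(\phi)/|Me(\phi)|$. Then $d\theta=uwf_\phi\,d\phi$, and along a path,
\[
\dot f_\phi=-2f_\phi\;e(\theta)^\top\dot MM^{-1}e(\theta).
\]
Therefore
\begin{equation}\label{eq:crofton}
\lambda(\xi,\dot\xi)=\frac1{2\pi}\int_0^{2\pi}(\dot f_\phi)^+\,d\phi .
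\end{equation}
Integrating along the path, we find that its cost is at least
\[
\frac1{2\pi}\int_0^{2\pi}\bigl(f_\phi(\xi_1)-f_\phi(\xi_0)\bigr)^+d\phi=d(\xi_0,\xi_1),
\]
with equality if every $f_\phi$ is monotone. For (ii), set
\[
w_\sigma=(1-\sigma)w_0+\sigma w_1,\qquad
\vartheta=\sigma\,\frac{w_0+w_\sigma}{w_0+w_1},\qquad
u_\sigma^2=(1-\vartheta)u_0^2+\vartheta u_1^2 .
\]
Then $\vartheta$ increases from $0$ to $1$, and $w_\sigma^2=(1-\vartheta)w_0^2+\vartheta w_1^2$. Hence $1/f_\phi$ is affine in $\vartheta$, and $f_\phi$ is monotone. Finally, $K$ and $K^\circ$ are convex in the coordinates $(u^2,w^2)$.
\end{proof}

\section{The flow problem and the boundary problem}\label{sec:problem}

From now on we treat the two models together, and distinguish them only where they differ.

\subsection{The admissible flows}

\begin{hyp}[Smooth lifting below the speed limit]\label{ass}
The functions $m_b$ and $\psi_b$ are smooth on a neighborhood of $\overline\Omega$. With $v_b:=D^\perp\psi_b/m_b$, they satisfy $0<m_b\le1$ and $|v_b|<V$ on $\overline\Omega$. In the dense model, $m_b\equiv1$.
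\end{hyp}

The boundary flux is $j=m_bv_b\cdot\nu$, and we set $\mu=|j|\,ds$. The \emph{doors} consist of the entry points $\{j<0\}$ and the exit points $\{j>0\}$. The state $\xi_b=(u_b,w_b)$ of the lifting is defined on $\Gamma':=\{p\in\Gamma:v_b(p)\ne0\}$, which carries $\mu$.

The class $\cA$ of \emph{admissible flows} consists of the pairs $(m,v)$, given together with a compact and possibly empty obstacle set $\Sigma\subset\overline\Omega$, such that:
\begin{enumerate}
\item[(A1)] $m$ and $v$ are continuous on $\overline\Omega\setminus\Sigma$. In $\Omega\setminus\Sigma$, $v$ is $C^1$ and $m$ is locally Lipschitz.
\item[(A2)] $0\le m\le1$ and $|v|\le V$. In the dense model, $m\equiv1$.
\item[(A3)] $mv=D^\perp\psi$ in $\Omega\setminus\Sigma$, where $\psi\in C(\overline\Omega)$ takes finitely many values on $\Sigma$.
\item[(A4)] $\psi=\psi_b$ on $\Gamma$, and $(m,|v|)=(m_b,|v_b|)$ holds $\mu$-almost everywhere.
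\end{enumerate}
Condition (A3) expresses conservation of agents and impermeability of the obstacles. The flow may slip along obstacles and walls. The integrals defining $\cC$ and $\cC_0$ are taken over $\Omega\setminus\Sigma$.

The subclass $\cR$ of \emph{regular flows} is defined by the following requirements: $\Sigma=\varnothing$, the functions $m$ and $\psi$ are smooth and agree with $m_b$ and $\psi_b$ near $\Gamma$, and $m>0$ and $|v|<V$ on $\overline\Omega$. The lifting is a regular flow.

\subsection{Non-crossing plans}

For $x,y\in\Gamma'$ and $w\ge1/V$, define
\begin{equation}\label{eq:c}
c(x,y,w):=\min\bigl\{d(\xi_b(x),\xi)+d(\xi,\xi_b(y)):\xi\in K,\ w(\xi)\le w\bigr\}.
\end{equation}
The constraint set is compact and varies continuously with $w$, so $c$ is continuous. It is nonincreasing in $w$, and it equals $d(\xi_b(x),\xi_b(y))$ once $w\ge\min\{w_b(x),w_b(y)\}$.

For $p,q\in\Gamma$, let $S(p,q)$ be the open set of triples $(x,y,w)$ for which $x$ and $y$ lie in different components of $\Gamma\setminus\{p,q\}$. A \emph{plan} is a nonnegative measure $\gamma$ on $\Gamma'\times\Gamma'\times[1/V,\infty)$ such that:
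\begin{enumerate}
\item[(P1)] its first two marginals are $j^-ds$ and $j^+ds$;
\item[(P2)] $\gamma(S(x,y))=0$ for $\gamma$-almost every $(x,y,w)$;
\item[(P3)] $\displaystyle\int_{S(p,q)}w\,d\gamma\le d_\Omega(p,q)$ for all $p,q\in\Gamma$.
\end{enumerate}
Condition (P2) says that the matched pairs do not cross. We denote the set of plans by $\Pi$. It depends only on $\Omega$, $j$, and $V$. Replacing $w$ by $\min\{w,w_b(x),w_b(y)\}$ turns a plan into a plan of the same cost. We may therefore assume, when convenient, that
\begin{equation}\label{eq:trunc}
w\le\min\{w_b(x),w_b(y)\}\qquad\gamma\text{-almost everywhere}.
\end{equation}

\begin{theorem}[Reduction to the boundary]\label{thm:main}
Let $\Omega\subset\Rr^2$ be a bounded simply connected Lipschitz domain, and let Assumption~\ref{ass} hold. In both models,
\begin{equation}\label{eq:main}
\inf_{\cA}\cC=\min_{\gamma\in\Pi}\int c(x,y,w)\,d\gamma .
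\end{equation}
In the variable-density model, there is a minimizing sequence of regular flows. In the dense model, there is a minimizing sequence in which each obstacle set is a finite union of disjoint compact smooth arcs in $\Omega$. Its velocities are smooth off the arcs, tangent to them, and equal to $v_b$ near $\Gamma$.
\end{theorem}

In particular, the infimum does not change if the full velocity is prescribed on all of $\Gamma$. Letting $V\to\infty$ in \eqref{eq:main} gives the infimum over all flows of bounded speed.

\subsection{The lower bound}

Let $\Gamma_t:=\{p\in\Gamma:\psi_b(p)=t\}$. The area formula on $\Gamma$ reads
\begin{equation}\label{eq:area}
\int_\Gamma f\,d\mu=\int_\Rr\sum_{p\in\Gamma_t}f(p)\,dt .
\end{equation}
In particular, $\mu$-null subsets of $\Gamma$ correspond to null sets of levels $t$.

\begin{lemma}[Streamlines]\label{lem:levels}
Let $(m,v)\in\cA$. For almost every $t$, the set $\{\psi=t\}\subset\overline\Omega$ avoids $\Sigma$ and $\{F=0\}$, and it is a compact $C^1$ one-dimensional manifold with boundary $\Gamma_t$. Each of its arcs, oriented by $F$, runs from an entry point to an exit point, and $\xi=\xi_b$ at both ends.
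\end{lemma}

\begin{proof}
Sard's theorem holds for $C^{1,1}_{\rm loc}$ functions of two variables \cite{Bates}. Hence almost every $t$ lies outside $\psi(\Sigma)$ and is a regular value in $\Omega\setminus\Sigma$. By \eqref{eq:area}, for almost every $t$ the set $\Gamma_t$ is finite, and at each of its points $\Gamma$ has a tangent, $j\ne0$, and $\xi=\xi_b$. Near such a point, $D\psi$ is continuous up to the Lipschitz boundary, so $\psi$ has a $C^1$ extension. Since $F\cdot\nu=j\ne0$, its level curve crosses $\Gamma$ transversally, and locally exactly one half of it lies in $\Omega$. The field $F$ points into that half exactly when $j<0$.
\end{proof}

We call these levels \emph{good}, and we call their arcs \emph{streamlines}. For a streamline $\ell$ from $x_\ell$ to $y_\ell$, let $w_\ell=\min_\ell 1/|D\psi|$. Streamlines are trajectories of $v$, so $y_\ell$ and $w_\ell$ depend measurably on $x_\ell$. We associate with the flow the measure
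\[
\gamma_\psi:=\int_\Rr\ \sum_{\ell\subset\{\psi=t\}}\delta_{(x_\ell,y_\ell,w_\ell)}\,dt .
\]

\begin{proposition}[Lower bound and optimal plans]\label{prop:lower}
Under Assumption~\ref{ass}, every $(m,v)\in\cA$ satisfies $\gamma_\psi\in\Pi$ and $\cC(m,v)\ge\int c\,d\gamma_\psi$. The minimum in \eqref{eq:main} is finite and attained.
\end{proposition}

\begin{proof}
Property (P1) follows from \eqref{eq:area}. Distinct streamlines are disjoint arcs in a closed Jordan domain, which gives (P2).

For (P3), let $\alpha$ be a shortest path from $p$ to $q$, parametrized by arclength. Every streamline whose endpoints separate $p$ from $q$ meets $\alpha$, and $w_\ell\le1/|D\psi|$ at the meeting point. Apply the area formula to $\psi\circ\alpha$, which is locally Lipschitz where $\alpha\notin\Sigma$. Restricting both integrals below to good levels, we obtain
\[
\int_{S(p,q)}w\,d\gamma_\psi
\le\int\sum_{\psi(\alpha(r))=t}\frac{1}{|D\psi(\alpha(r))|}\,dt
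=\int\frac{|(\psi\circ\alpha)'|}{|D\psi(\alpha)|}\,dr
\le d_\Omega(p,q).
\]

By Lemma~\ref{lem:C0} and the coarea formula,
\[
\cC(m,v)\ge\int_\Rr\ \sum_{\ell\subset\{\psi=t\}}\int_\ell\lambda(\xi,\tau\cdot D\xi)\,ds\,dt .
\]
Split $\ell$ at a point of least width and apply Lemma~\ref{lem:d}(i) to both parts. The inner integral is then at least $c(x_\ell,y_\ell,w_\ell)$.

The lifting provides a plan of finite cost. A minimizing sequence of plans satisfying \eqref{eq:trunc} is tight, because its first two marginals are fixed. Let $\gamma$ be a narrow limit point. Property (P3) passes to the limit because $S(p,q)$ is open. So does (P2), which says that $\gamma\otimes\gamma$ vanishes on the open set of crossing pairs. Since $c$ is continuous and nonnegative, $\gamma$ is optimal.
\end{proof}

\section{The formation of lanes}\label{sec:lanes}

In this section, Assumption~\ref{ass} holds and $(m,v)\in\cR$ is a regular flow with stream function $\psi$, flux field $F$, and state $\xi$. We set $O=\{X\in\Omega:F\ne0\}$. Since $Dv=0$ almost everywhere on $\{v=0\}$, only $O$ contributes to $\cC$. We use the elementary averaging formula
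\begin{equation}\label{eq:average}
\lim_{h\to0}\int_{O'}f\bigl(X,\psi(X)/h\bigr)\,dX=\int_{O'}\int_\Tt f(X,z)\,dz\,dX ,
\end{equation}
valid for compact $O'\subset O$ and continuous $f$ on $O'\times\Tt$. It follows by taking $\psi$ as a local coordinate.

\subsection{Removal of shear}

\begin{proposition}[Thin lanes remove shear]\label{prop:shear}
There are admissible flows $(m_n,v_n)\to(m,v)$ in $L^1(\Omega)$, of the type described in Theorem~\ref{thm:main}, such that
\[
\limsup_{n\to\infty}\cC(m_n,v_n)\le\cC_0(m,v).
\]
\end{proposition}

\begin{proof}
Since $v\perp D\psi$, there is a smooth function $a$ on $O$ with
\[
E_1v=-\tfrac12\,a\,(v\otimes D\psi+D\psi\otimes v).
\]
Fix $\chi\in C_c^\infty(O;[0,1])$ and write $z=\psi/h$.

\medskip\noindent\textbf{The dense model.}
Up to a set of arbitrarily small measure, $O$ is covered by finitely many disjoint compact sets, each a rectangle in a chart that has $\psi$ as one coordinate. We take $\chi$ supported in their interiors. Let $\Sigma_h$ be the intersection of these rectangles with $\{\psi\in h\mathbb Z\}$. It is a finite union of disjoint smooth arcs. Let $T$ be the $1$-periodic function equal to $z(z-1)/2$ on $[0,1]$, and set
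\[
\psi_h=\psi+h^2\chi a\,T(z).
\]
Then $\psi_h=\psi$ on $\Sigma_h$. Off $\Sigma_h$,
\[
v_h=D^\perp\psi_h=\bigl(1+h\chi aT'(z)\bigr)v+h^2T(z)D^\perp(\chi a).
\]
The one-sided limits of $v_h$ on $\Sigma_h$ are tangential, and $|v_h|<V$ for small $h$. Since $T''=1$ away from the integers,
\[
Ev_h=E_0v+(1-\chi)E_1v+O(h)\qquad\text{on }O\setminus\Sigma_h .
\]
It remains to let $h\to0$ and then $\chi\to1$ in $L^1(O)$.

\medskip\noindent\textbf{The variable-density model.}
We replace the arcs by strips of low density. Let $0<\eps<1/2$. Choose a smooth $b:\Tt\to[0,1]$, equal to $1$ on some interval, with mean $\bar b\le\eps$ and $\int|b'|=2$. Choose a smooth $k\ge0$ of mean one, supported in $\{b=1\}$. Define periodic functions $P$ and $R$, vanishing at $0$, by
\[
P'=(1-\eps)(\bar b-b),\qquad R'=1-k.
\]
Then $|P|\le\int|P'|\le2\eps$ and $\int|P''|\le2$. Set
\[
A=1+\chi P'(z),\qquad B=1+2\eps\chi+h\chi aR(z),
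\]
\[
\psi_h=\psi+h\chi P(z),\qquad m_h=mA/B .
\]
For small $h$, we have $\eps\le A\le1+\eps\chi\le B$. Hence $0<m_h\le\min\{m,A\}$. The velocity is
\[
v_h=\frac{D^\perp\psi_h}{m_h}=B\Bigl(v+\frac{hP(z)}{mA}D^\perp\chi\Bigr).
\]
Thus $(m_h,v_h)\in\cR$ if first $\eps$ and then $h$ are small. Differentiation gives, on $O$,
\[
Ev_h=E_0v+\bigl(1-\chi+\chi k(z)\bigr)E_1v+\mathcal E_h,
\]
where $\mathcal E_h$ vanishes outside $\supp\chi$ and
\[
|\mathcal E_h|\le C_\chi\bigl(\eps+|\partial_z(P/A)|\bigr)+O(h).
\]
Here $C_\chi$ does not depend on $\eps$ or $h$. On the support of $k$, we have $A\le1-\chi+2\eps$. Therefore, at each $X$,
\[
\int_\Tt A^2k\,dz\le(1-\chi+2\eps)^2,
\qquad
\int_\Tt A^2|\partial_z(P/A)|\,dz\le\int_\Tt\bigl(A|P'|+|P||P''|\bigr)dz\le C\eps .
\]
We use the subadditivity of $I$, the bound $m_h\le m$ for the term $E_0v$, and the bound $m_h\le A$ for the other terms. By \eqref{eq:average},
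\[
\limsup_{h\to0}\cC(m_h,v_h)\le\cC_0(m,v)+C\int_O(1-\chi)\,dX+C_\chi\eps .
\]
Similarly, $\limsup_{h\to0}\|(m_h,v_h)-(m,v)\|_{L^1}\le C\eps$. We let $\eps\to0$, then $\chi\to1$, and take a diagonal sequence.
\end{proof}

The next result is not needed for Theorem~\ref{thm:main}. It shows that $\cC_0$ is the correct local energy.

\begin{corollary}[Relaxation at regular flows]\label{cor:relax}
In the variable-density model, for every $(m,v)\in\cR$,
\[
\inf\Bigl\{\liminf_{n\to\infty}\cC(m_n,v_n):(m_n,v_n)\in\cR,\ (m_n,v_n)\to(m,v)\text{ in }L^1\Bigr\}=\cC_0(m,v).
\]
For $m\equiv1$, this value is $\frac2\pi\int_O\bigl|\tau\cdot D|v|\bigr|\,dX$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:shear} and Lemma~\ref{lem:C0}, it suffices to show that $\cC_0$ is lower semicontinuous. If $\sin\phi\ne0$, then
\[
\Phi_\phi:=f_\phi(\xi)F=\frac{|F|^2F}{|v|^2|F|^2\cos^2\phi+\sin^2\phi}
\]
is a smooth function of $(m,v)$, and $\div\Phi_\phi=0$ where $F=0$. By \eqref{eq:crofton},
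\[
\cC_0(m,v)=\frac1{2\pi}\int_0^{2\pi}\int_\Omega(\div\Phi_\phi)^+\,dX\,d\phi .
\]
The inner integral is the supremum of $-\int\Phi_\phi\cdot D\zeta$ over $\zeta\in C_c^\infty(\Omega;[0,1])$. It is therefore lower semicontinuous, and Fatou's lemma concludes the proof.
\end{proof}

Thus a regular flow with $m\equiv1$ can be improved by a definite amount, using perturbations that are arbitrarily small in $L^1$, unless it is an ideal flow in the sense of \cite{RD,Hill}.

\subsection{Lanes with prescribed states}

A mixture of lanes is described by a loop $\eta:\Tt\to K$. Its mean width is
\[
\bar w(\eta):=\int_\Tt w(\eta(z))\,dz .
\]
The mixture fits into the flow at $X$ if $|F(X)|\,\bar w(\eta)\le1$. We now show that no other condition is needed.

\begin{lemma}[Corrugation]\label{lem:corr}
Let $\eta:O\times\Tt\to K^\circ$ be smooth, with $|F|\,\bar w(\eta)\le1$ on $O$. Suppose that $\eta(X,\cdot)\equiv\xi(X)$ for $X$ outside a compact set $O'\subset O$. Then
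\[
\inf_{\cR}\cC_0\le\cL(\eta):=\int_O\int_\Tt\lambda(\eta,F\cdot D_X\eta)\,dz\,dX .
\]
\end{lemma}

\begin{proof}
In this proof, we write $\eta=(u,w)$ and $W=1/|F|$.

\medskip\noindent\textbf{Filling the gaps.}
The function $g=W-\bar w(\eta)$ is nonnegative, smooth, and compactly supported. Hence $|Dg|\le C\sqrt g$. Let $k\ge0$ be smooth on $\Tt$, with mean one and with support of measure at most $\eps$. Set
\[
\tilde w=w+k(z)g(X),\qquad\tilde u=uw/\tilde w .
\]
The state $\tilde\eta=(\tilde u,\tilde w)$ has the same density as $\eta$ and no greater speed, so it lies in $K^\circ$. Moreover, $\bar w(\tilde\eta)=W$, and $\tilde\eta=\eta$ outside $O'\times\supp k$. On that set, the inequality $\tilde w\ge2\sqrt{wkg}$ gives
\[
\lambda(\tilde\eta,F\cdot D_X\tilde\eta)\le C\bigl(1+k|Dg|/\tilde w\bigr)\le C(1+\sqrt k).
\]
Consequently, $\cL(\tilde\eta)\le\cL(\eta)+C(\eps+\sqrt\eps)$. We may therefore assume that $\bar w(\eta)=W$.

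\medskip\noindent\textbf{Construction of the flow.}
The function
\[
B(X,z)=\int_0^z\Bigl(\frac{w(X,z')}{W(X)}-1\Bigr)dz'
\]
is periodic in $z$ and vanishes for $X\notin O'$. Let $Z(X,\cdot)$ be the inverse of the increasing map $z\mapsto z+B(X,z)$. Its derivative is $W/w$. Define
\[
z_h=Z(X,\psi/h),\qquad\psi_h=hz_h,\qquad m_h=\frac1{(uw)(X,z_h)},
\]
and keep the original flow outside $O'$. Differentiating $\psi_h+hB(X,z_h)=\psi$, we get
\[
D\psi_h=\frac Ww\,(D\psi-hD_XB).
\]
Hence the state of the new flow is $\eta_h(X,z_h(X))$, where
\[
\eta_h=(\kappa_hu,\,w/\kappa_h),\qquad\kappa_h(X,z)=W\,|D\psi-hD_XB| .
\]
As $h\to0$, $\kappa_h\to1$ in $C^1(O'\times\Tt)$. Thus the new flow is regular for small $h$. In the dense model, $m_h\equiv1$ because $uw=1$.

Since $D^\perp\psi_h\cdot Dz_h=0$, no derivative in $z$ enters the integrand of $\cC_0$. On $O'$, this integrand equals
\[
\lambda\bigl(\eta_h,D^\perp\psi_h\cdot D_X\eta_h\bigr)=\frac Ww\,\lambda(\eta,F\cdot D_X\eta)+O(h),
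\]
evaluated at $(X,z_h)$. We apply \eqref{eq:average} and change variables by $Z(X,\cdot)$, which absorbs the factor $W/w$. It follows that $\cC_0(m_h,v_h)\to\cL(\eta)$.
\end{proof}

\subsection{Changes of state at the doors}

The cost of a change of state does not depend on how quickly it is made. We can therefore confine all changes to a thin layer along $\Gamma$. We note that, for compact $K'\subset K$,
\begin{equation}\label{eq:integrable}
\max_{\eta\in K'}\bigl(d(\xi_b,\eta)+d(\eta,\xi_b)\bigr)\le C\bigl(1+\bigl|\log|v_b|\bigr|\bigr).
\end{equation}
The right-hand side is $\mu$-integrable because $|j|\le|v_b|$.

\begin{proposition}[Lanes of constant state]\label{prop:doors}
Let $\eta:\overline\Omega\times\Tt\to K^\circ$ be smooth, with $F\cdot D_X\eta=0$ and $|F|\,\bar w(\eta)\le1$. Then
\[
\inf_{\cR}\cC_0\le\cB(\eta):=\int_\Gamma\int_\Tt\bigl(j^-\,d(\xi_b,\eta)+j^+\,d(\eta,\xi_b)\bigr)\,dz\,ds .
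\]
\end{proposition}

\begin{proof}
\noindent\textbf{Stagnation points.}
The critical values of $\psi$ on $\overline\Omega$ form a compact null set $\mathcal Z$. Let $\beta:\Rr\to[0,1]$ be smooth, equal to $0$ near $\mathcal Z$, and equal to $1$ outside the $\eps$-neighborhood of $\mathcal Z$. Where $F\ne0$, define $\eta_\eps$ componentwise by
\[
\log\eta_\eps=(1-\beta(\psi))\log\xi+\beta(\psi)\log\eta .
\]
The set $K^\circ$ is convex in logarithmic coordinates, so $\eta_\eps\in K^\circ$. The arithmetic-geometric mean inequality gives $|F|\,\bar w(\eta_\eps)\le1$. Furthermore,
\[
F\cdot D_X\log\eta_\eps=(1-\beta(\psi))\,F\cdot D\log\xi,
\]
and $|F\cdot D\log\xi|\le C(|D^2\psi|+|D\log m|)$ is bounded. The set $\psi^{-1}(\mathcal Z)$ is Lebesgue null in $O$ and $\mu$-null in $\Gamma$. Dominated convergence yields
\begin{equation}\label{eq:eps}
\cL(\eta_\eps)\to0,\qquad\cB(\eta_\eps)\to\cB(\eta)\qquad\text{as }\eps\to0 .
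\end{equation}
For the second limit, we use $d\le1$ in the variable-density model. In the dense model, we use $d(\xi_b,\eta_\eps)\le d(\xi_b,\eta)$ and \eqref{eq:integrable}.

\medskip\noindent\textbf{The boundary layer.}
Fix $\eps$ and put $\Xi(X,z,\sigma)=[\xi,\eta_\eps]_\sigma$. For $\zeta\in C_c^\infty(\Omega;[0,1])$, the field $\eta^\zeta=\Xi(X,z,\zeta(X))$ satisfies the hypotheses of Lemma~\ref{lem:corr}, because the width of $\Xi$ is affine in $\sigma$. By subadditivity,
\begin{equation}\label{eq:split}
\cL(\eta^\zeta)\le\int_O\int_\Tt\lambda(\Xi,F\cdot D_X\Xi)\big|_{\sigma=\zeta}\,dz\,dX
+\sum_\pm\int_\Omega g_\pm(X,\zeta)\,(F\cdot D\zeta)^\pm\,dX,
\end{equation}
where $g_\pm(X,\sigma)=\int_\Tt\lambda(\Xi,\pm\partial_\sigma\Xi)\,dz$. The functions $g_\pm$ vanish near $\{F=0\}$ and are continuous on $\overline\Omega\times[0,1]$.

Since $\Omega$ is Lipschitz, there are smooth open sets $\Omega_n\Subset\Omega$ whose areas and perimeters converge to those of $\Omega$; see, for example, \cite{Schmidt}. Let $\zeta$ be a monotone function of the distance to $\Rr^2\setminus\Omega_n$ that rises from $0$ to $1$ across a thin collar. As the collar shrinks, the last sum in \eqref{eq:split} tends to
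\[
\sum_\pm\int_{\partial\Omega_n}(F\cdot\nu_n)^\mp\int_0^1g_\pm(X,\sigma)\,d\sigma\,ds ,
\]
where $\nu_n$ is the outer normal of $\Omega_n$. By Reshetnyak's continuity theorem \cite[Theorem~2.39]{AFP}, integrals over $\partial\Omega_n$ of continuous functions of position and normal converge to the corresponding integrals over $\Gamma$. By Lemma~\ref{lem:d}(ii), the limit of the displayed sum is $\cB(\eta_\eps)$. The first term in \eqref{eq:split} has a bounded integrand, and it tends to $\cL(\eta_\eps)$. Hence $\inf_\cR\cC_0\le\cL(\eta_\eps)+\cB(\eta_\eps)$, and \eqref{eq:eps} finishes the proof.
\end{proof}

\section{Routing and the upper bound}\label{sec:routing}

In this section, Assumption~\ref{ass} holds and $\gamma$ is a plan satisfying \eqref{eq:trunc}.

\subsection{The dual tree of a plan}

A metric $\rho$ satisfies the \emph{four-point condition} if, for any four points, the two largest of the sums $\rho_{12}+\rho_{34}$, $\rho_{13}+\rho_{24}$, and $\rho_{14}+\rho_{23}$ are equal. We use the following known fact.

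\begin{theorem}[Extension into trees]\label{thm:tree}
Let $\cT$ be a compact connected metric space satisfying the four-point condition. Then every $1$-Lipschitz map from a subset of a metric space into $\cT$ has a $1$-Lipschitz extension to the whole space.
\end{theorem}

Indeed, such a space is an $\Rr$-tree \cite[Chapter~3]{Evans}, complete $\Rr$-trees are hyperconvex \cite{Kirk}, and hyperconvex spaces have the extension property \cite{AP}.

For $p,q\in\Gamma$, define
\[
\rho(p,q):=\int_{S(p,q)}w\,d\gamma .
\]
The marginals in (P1) have no atoms, so $\rho$ is a pseudometric. By (P3), $\rho\le d_\Omega$. Let $(\cT,\rho)$ be the quotient metric space, and let $G:\Gamma\to\cT$ be the quotient map. Then $\cT$ is compact and connected.

Let $p_1,\dots,p_4\in\Gamma$ be in cyclic order, and let $A_i$ be the arc from $p_i$ to the next point. Let $a_{ik}$ be the integral of $w$ over the triples with one endpoint in $A_i$ and the other in $A_k$. Counting the contribution of each pair of arcs gives
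\begin{equation}\label{eq:four}
\rho_{13}+\rho_{24}=\rho_{12}+\rho_{34}+2a_{24}=\rho_{14}+\rho_{23}+2a_{13}.
\end{equation}
By (P2), $a_{13}a_{24}=0$, so the four-point condition holds. Theorem~\ref{thm:tree} provides a $1$-Lipschitz extension
\[
G:(\overline\Omega,d_\Omega)\to\cT .
\]

If $A$ is an arc with endpoints $p$ and $q$, then (P1) gives
\begin{equation}\label{eq:H}
|\psi_b(p)-\psi_b(q)|=\Bigl|\int\bigl(\mathbf 1_A(y)-\mathbf 1_A(x)\bigr)d\gamma\Bigr|\le\gamma(S(p,q))\le V\rho(p,q).
\end{equation}
Hence $\psi_b=H\circ G$ on $\Gamma$ for a $V$-Lipschitz function $H:\cT\to\Rr$. The function $\psi_0:=H\circ G$ is a Lipschitz stream function on $\overline\Omega$ with the correct boundary values.

\begin{lemma}[Structure of a plan]\label{lem:structure}
Up to null sets, $\gamma$ matches entry points and exit points by a bijection $x\mapsto y(x)$. Let $\gamma_x$ be the conditional law of $w$ given $x$, and let $\omega(x)$ be its mean. For almost every entry point $x$, the point $a=G(x)$ has the following properties.
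\begin{enumerate}
\item[(i)] $\Gamma\cap G^{-1}(a)=\{x,y(x)\}$.
\item[(ii)] There are $r_x,C_x>0$ such that $\rho(a,b)\le C_x|H(b)-H(a)|$ whenever $\rho(a,b)\le r_x$.
\item[(iii)] As $r\to0$, uniformly for $b,b'$ within distance $r$ of $a$,
\[
|H(b)-H(b')|\le\rho(b,b')/\omega(x)+o(r).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By (P2), $G(x)=G(y)$ for almost every matched pair. By \eqref{eq:four}, distinct fibers of $G|_\Gamma$ do not cross. If we identify $\Gamma$ with a circle, their convex hulls are therefore disjoint. The hull of a fiber with at least three points has nonempty interior, so there are only countably many such fibers. Each lies in a set $\Gamma_t$ and is thus $\mu$-null. This proves (i) and the first assertion.

Extend $\omega$ to exit points by $\omega(y(x))=\omega(x)$. By \eqref{eq:trunc}, $\omega|j|\le1$. For almost every $x$, both $x$ and $y=y(x)$ are Lebesgue points of $|j|$ and of $\omega|j|$, and $\psi_b|_\Gamma$ has a nonzero derivative at both. Fix such an $x$.

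If $p\in\Gamma$ and $G(p)$ is close to $a$, then $p$ is close to $x$ or $y$, by (i) and compactness. The arclength from $p$ to that point is then at most $C_x|\psi_b(p)-H(a)|$. Since $\rho\le d_\Omega$, this proves (ii).

Now suppose that $G(p)$ and $G(q)$ are within a small distance $r$ of $a$. By the previous paragraph and \eqref{eq:H}, $p$ and $q$ lie in the union $U_r$ of the two arcs of radius $C_xVr$ centered at $x$ and $y$. Since $\gamma(S(x,y))=0$, almost every triple in $S(p,q)$ has an endpoint in $U_r$. Membership in $S(p,q)$ is determined by the entry point, so we may replace $w$ by its conditional mean when integrating over this set. Therefore
\[
\bigl|\omega(x)\gamma(S(p,q))-\rho(p,q)\bigr|\le\int_{U_r}|\omega-\omega(x)|\,d\mu=o(r).
\]
Together with the first inequality in \eqref{eq:H}, this gives (iii).
\end{proof}

\subsection{Smooth routing}

We next smooth $\psi_0$, while keeping the boundary data, the speed limit, and the room needed by each lane.

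\begin{proposition}[Routing]\label{prop:route}
For every $\eps>0$, there is a regular flow with the following property. For all entry points $x$ outside a set of $\mu$-measure less than $\eps$, the streamline from $x$ ends at $y(x)$, and $|D\psi|\le1/\omega(x)+\eps$ along it.
\end{proposition}

\begin{proof}
\noindent\textbf{Construction.}
Let $V_b=\max_{\overline\Omega}|D\psi_b|<V$ and $r(X)=\dist(X,\Gamma)$. Since $|D\psi_0|\le V$, we have $|\psi_0-\psi_b|\le2Vr$. Fix $R>0$. For small $\delta>0$, set
\[
\theta=\frac{24V\delta}{R(V-V_b)},\qquad\Theta=12V\delta\,(1-r/R)^+,
\]
\[
\psi_1=(1-\theta)\psi_0+\theta\psi_b,\qquad
\psi_2=\operatorname{median}\{\psi_1-\Theta,\ \psi_b,\ \psi_1+\Theta\}.
\]
Then $|D\psi_2|\le\max\{V_b,V-12V\delta/R\}$ almost everywhere. Where $r\ge R$, we have $\psi_2=\psi_1$. Where $r\le3\delta$, we have $\Theta\ge6V\delta\ge|\psi_1-\psi_b|$, and so $\psi_2=\psi_b$. With a standard even mollifier $\varrho_\delta$, define
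\[
\psi=\psi_b+\varrho_\delta*(\psi_2-\psi_b),
\]
where $\psi_2-\psi_b$ is extended by zero. This function is smooth, and
\begin{equation}\label{eq:moll}
\psi=\psi_b\ \text{ on }\{r<2\delta\},\qquad
D\psi=D(\varrho_\delta*\psi_2)+O(\delta^2)\ \text{ on }\{r\ge2\delta\}.
\end{equation}
Thus $|D\psi|<V$ for small $\delta$, and $\|\psi-\psi_0\|_\infty\le C_R\delta$. Take $\zeta\in C_c^\infty(\Omega;[0,1])$ equal to $1$ on $\supp(\psi-\psi_b)$, and let $m=m_b+\zeta(1-m_b)$. This defines a regular flow.

We let $R$ and $\delta$ range over sequences tending to zero. Almost every entry point $x$ then lies on a level that is good for all these flows, and satisfies Lemma~\ref{lem:structure}. Fix such an $x$, let $a=G(x)$, and let $\ell$ be the streamline from $x$. In the rest of the proof, constants and $o(\cdot)$ terms may depend on $x$ and $R$.

\medskip\noindent\textbf{The exit point.}
On $\ell$, we have $\psi=H(a)$, and hence $|H\circ G-H(a)|\le C_R\delta$. Since $\ell$ is connected, Lemma~\ref{lem:structure}(ii) gives, for small $\delta$,
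\begin{equation}\label{eq:confined}
\rho(G(X),a)\le C\delta\qquad\text{for all }X\in\ell .
\end{equation}
The exit point $y_\ell$ satisfies $H(G(y_\ell))=\psi_b(y_\ell)=H(a)$. By (ii) again, $G(y_\ell)=a$. By (i), $y_\ell=y(x)$.

\medskip\noindent\textbf{The gradient along the streamline.}
Put
\[
L_R(x)=\max\Bigl\{\frac1{\omega(x)},\ \max\bigl\{|D\psi_b(X)|:G(X)=a,\ r(X)\le R\bigr\}\Bigr\}.
\]
By \eqref{eq:trunc}, $|D\psi_b|=1/w_b\le1/\omega(x)$ at $x$ and at $y(x)$. Hence (i) and compactness give $L_R(x)\to1/\omega(x)$ as $R\to0$. We claim that
\begin{equation}\label{eq:grad}
\limsup_{\delta\to0}\ \max_\ell|D\psi|\le L_R(x).
\end{equation}

Let $X\in\ell$; the estimates below are uniform in $X$. If $r(X)\le R+\delta$, then \eqref{eq:confined} and compactness show that $|D\psi_b|\le L_R(x)+o(1)$ on the ball $B_\delta(X)$. This settles the case $r(X)<2\delta$.

Suppose that $r(X)\ge2\delta$. By \eqref{eq:confined} and Lemma~\ref{lem:structure}(iii), the function $f=\psi_0$ satisfies
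\begin{equation}\label{eq:coarse}
|f(X')-f(X'')|\le L_R(x)\,|X'-X''|+o(\delta)\qquad\text{for }X',X''\in B_\delta(X).
\end{equation}
So do $\psi_1\pm\Theta$, which differ from $\psi_0$ by functions with Lipschitz constant $O(\delta)$. If $r(X)\le R+\delta$, then $\psi_b$ also satisfies \eqref{eq:coarse}, and hence so does the median $\psi_2$. Otherwise $\psi_2=\psi_1$ on the ball, and the same conclusion holds.

A function satisfying \eqref{eq:coarse} is within $o(\delta)$ of the $L_R(x)$-Lipschitz function
\[
X'\mapsto\inf_{X''\in B_\delta(X)}\bigl(f(X'')+L_R(x)|X'-X''|\bigr).
\]
Since $\|D\varrho_\delta\|_{L^1}=C/\delta$, we obtain $|D(\varrho_\delta*\psi_2)(X)|\le L_R(x)+o(1)$. By \eqref{eq:moll}, this proves \eqref{eq:grad}.

These limits hold for almost every $x$, and $\mu$ is finite. Choosing first $R$ and then $\delta$ small proves the proposition.
\end{proof}

\subsection{Proof of the main theorem}

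\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:lower} and~\ref{prop:shear}, it suffices to show that $\inf_\cR\cC_0\le\int c\,d\gamma$ for an optimal plan $\gamma$ satisfying \eqref{eq:trunc}. Fix $\eps>0$. For a loop $\eta$ and an entry point $x$, write
\[
c_\eta(x)=\int_\Tt\bigl(d(\xi_b(x),\eta(z))+d(\eta(z),\xi_b(y(x)))\bigr)\,dz .
\]

\medskip\noindent\textbf{Finitely many mixtures.}
Suppose that $\omega(x)>1/V$. Since $c$ is continuous, we can approximate $\gamma_x$ by a finitely supported probability measure with mean strictly less than $\omega(x)$ and nearly the same cost. For each atom, choose a minimizing state in \eqref{eq:c} and move it slightly into $K^\circ$. Let a smooth loop $\eta$ in $K^\circ$ rest at these states for nearly the corresponding fractions of the period, and pass quickly between them. We can thus arrange that
\[
\bar w(\eta)<\omega(x),\qquad c_\eta(x)<\int c(x,y(x),w)\,d\gamma_x(w)+\eps .
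\]
Both inequalities are stable under uniformly small changes of $\eta$. Hence $\eta$ can be taken from a fixed countable dense family $\eta_1,\eta_2,\dots$ of smooth loops in $K^\circ$. Let $i(x)$ be the first suitable index.

If $\omega(x)=1/V$, set $i(x)=0$, where $\eta_0\equiv\xi_*$. In this case $c_{\eta_0}(x)=\int c\,d\gamma_x$. The function $c_{\eta_0}$ is integrable by \eqref{eq:integrable}. We may therefore reset $i(x)$ to $0$ whenever it exceeds a large integer $n$, and still have
\begin{equation}\label{eq:types}
\int_\Gamma c_{\eta_{i(x)}}(x)\,j^-ds\le\int c\,d\gamma+C\eps .
\end{equation}
Choose $w'>1/V$ so that the compact set $K'=K\cap\{w\le w'\}$ contains $\eta_0,\dots,\eta_n$.

\medskip\noindent\textbf{The underlying flow.}
Apply Proposition~\ref{prop:route} with a sufficiently small parameter. By inner regularity, we obtain a regular flow and disjoint compact sets $E_i\subset\{x:i(x)=i\}$, $0\le i\le n$, of entry points on good levels, with three properties.
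\begin{itemize}
\item The streamline from each $x\in E:=\bigcup_iE_i$ ends at $y(x)$.
\item If $x\in E_i$ and $i\ge1$, then $|F|\,\bar w(\eta_i)<1$ on that streamline.
\item The $\mu$-integral of the left-hand side of \eqref{eq:integrable} over $\Gamma\setminus(E\cup y(E))$ is less than $\eps$.
\end{itemize}
The last property uses that $x\mapsto y(x)$ preserves $\mu$. We now replace $\eta_0$ by the state $(V',1/V')\in K'\cap K^\circ$, where $\max|F|\le V'<V$. If $V'$ is close to $V$, then \eqref{eq:types} remains valid with a larger $C$.

\medskip\noindent\textbf{Assigning mixtures to streamlines.}
Let $i\ge1$ and $x\in E_i$. The streamline $\ell$ from $x$ is one of the finitely many components of its level set $\{\psi=t\}$. Choose a relatively open neighborhood $U$ of $\ell$ in $\overline\Omega$ on which $|F|\,\bar w(\eta_i)<1$, and whose closure avoids the other components and all $E_k$ with $k\ne i$. Then $\psi\ne t$ on the relative boundary of $U$. Let $\beta$ be a smooth cutoff equal to $1$ near $t$. If its support is small, then $\chi_x=\beta(\psi)\mathbf 1_U$ is smooth on $\overline\Omega$, equals $1$ near $x$, and satisfies $F\cdot D\chi_x=0$.

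Cover $E_i$ by finitely many of the sets $\{\chi_x=1\}$, and put $\chi_i=1-\prod(1-\chi_x)$. This function is constant along streamlines. It equals $1$ on $E_i$, vanishes on the other sets $E_k$, and is positive only where $|F|\,\bar w(\eta_i)<1$. Define
\[
\eta^{(0)}=\eta_0,\qquad\eta^{(i)}=[\eta^{(i-1)},\eta_i]_{\chi_i},\qquad\eta=\eta^{(n)} .
\]
Widths are affine along these paths. Hence $\eta$ takes values in $K'\cap K^\circ$ and satisfies the hypotheses of Proposition~\ref{prop:doors}. For $x\in E_i$, it equals $\eta_i$ at both $x$ and $y(x)$. Therefore
\[
\inf_\cR\cC_0\le\cB(\eta)\le\int_Ec_{\eta_{i(x)}}(x)\,j^-ds+\eps\le\int c\,d\gamma+C\eps .
\]
The constant $C$ depends only on the total inflow. Letting $\eps\to0$ completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

We first evaluate \eqref{eq:main} for corridors. We then return to the radial and saddle flows of \cite{AG}, and finally to the case in which only the flux is prescribed.

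\subsection{A corridor with a bottleneck}

Suppose that $\Gamma$ consists of an entrance segment of length $a$, an exit segment of length $b$, and two walls. We assume that the ends are straight: on each door, $\Omega$ contains a square whose lateral sides lie on the walls. Between the squares, the walls are arbitrary. Let $L\le\min\{a,b\}$ be the $d_\Omega$-distance between the walls.

Let Assumption~\ref{ass} hold, with $j=0$ on the walls. On each door, let the density be constant and the velocity be constant and normal, with total flux $Q>0$. The door widths per unit flux are $a/Q$ and $b/Q$, and Assumption~\ref{ass} forces $L/Q>1/V$. The cost \eqref{eq:c} is now a function $c(w)$ of the width alone. Let $c^{**}$ be its convex envelope on $[1/V,\infty)$.

\begin{proposition}[Bottleneck law]\label{prop:corridor}
For such a corridor, $\inf_\cA\cC=Q\,c^{**}(L/Q)$ in both models. In the dense model,
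\[
\inf_\cA\cC=\frac{2Q}\pi\log\frac{ab}{L^2}.
\]
\end{proposition}

\begin{proof}
Applied to a closest pair of points on the two walls, (P3) gives $\int w\,d\gamma\le L$. Since $c^{**}$ is nonincreasing, Jensen's inequality gives the lower bound.

Conversely, match door points with equal values of $\psi_b$, and let $w$ have a fixed law with mean $L/Q$. Then (P1) and (P2) hold, and (P3) reads
\[
\frac LQ\,|\psi_b(p)-\psi_b(q)|\le d_\Omega(p,q).
\]
This is clear if both points are on the walls. Let $p$ be on the entrance. If $q$ is on the entrance or on a lateral side of its square, the left-hand side is at most $(L/a)|p-q|$. For any other $q$, we have $d_\Omega(p,q)\ge a\ge L$. The exit is treated in the same way. Optimizing the law of $w$ gives $Q\,c^{**}(L/Q)$.

In the dense model, $c(w)=\frac2\pi\log\frac{ab}{Q^2w^2}$ for $w\le\min\{a,b\}/Q$, and $c$ is constant afterward. This function is convex.
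\end{proof}

In the variable-density model, the convex envelope cannot be omitted.

\begin{proposition}[Express lanes]
In the variable-density model, suppose that both doors of the corridor carry the same state, with density $m_0$, and that $L\le a/3$. Then every plan with constant $w$ costs at least $Qm_0$, whereas
\[
\lim_{V\to\infty}\ \inf_\cA\cC\le Qm_0\,(1-L/a).
\]
\end{proposition}

\begin{proof}
Let $\xi_0=(u_0,w_0)$ be the door state, so that $w_0=a/Q$. The cost of passing through a state $\xi=(u,w)$ is $\frac1\pi|N(\xi)\triangle N(\xi_0)|$. If $w\le w_0/3$, then
\[
|N(\xi)\cap N(\xi_0)|\le\frac4{uw_0}\le\frac12|N(\xi)|,
\]
so this cost is at least $\frac1\pi|N(\xi_0)|=m_0$. A constant width is at most $L/Q\le w_0/3$, which proves the first claim.

For the second claim, note that $c(w_0)=0$. For $V\ge1$, the state $(V,V^{-1/2})$ shows that $c(V^{-1/2})\le m_0+V^{-1/2}$. Mix these two widths so that the mean is $L/Q$. As $V\to\infty$, the weight of $w_0$ tends to $L/a$.
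\end{proof}

In this competitor, part of the crowd passes undisturbed, and the remainder runs through narrow fast lanes.

\subsection{Radial flow in an annular sector}

Let $\Omega=\{re(\theta):R_0<r<R_1,\ 0<\theta<\alpha\}$, with $R_0>0$ and $\alpha<2\pi$. Take $m_b\equiv1$, $\psi_b=\kappa\theta$ with $\kappa>0$, and $V>\kappa/R_0$. By \cite[Section~6.1]{AG}, the lifting is optimal among flows with $m\equiv1$ and no obstacles, and its energy is $\frac{2\kappa\alpha}\pi\log(R_1/R_0)$.

\begin{proposition}[Radial minimizers]
For these data, the lifting is also a minimizer in the dense model with obstacles. In the variable-density model,
\[
\min_\cA\cC=\frac{4\kappa\alpha}\pi\arctan\frac{R_1-R_0}{R_1+R_0},
\]
and a minimizer is
\[
v=\frac{\kappa\sqrt{R_0^2+R_1^2-r^2}}{R_0R_1}\,e(\theta),\qquad m=\frac{\kappa}{r|v|}.
\]
\end{proposition}

\begin{proof}
The door states are $\xi_i=(\kappa/R_i,R_i/\kappa)$, so every plan costs at least $\kappa\alpha\,d(\xi_0,\xi_1)$. In the dense model, this is the energy of the lifting.

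In the variable-density model, an area-preserving diagonal map sends $N(\xi_0)$ and $N(\xi_1)$ to congruent perpendicular ellipses with semi-axes $(R_1/R_0)^{\pm1/2}$. Their intersection has area $4\arctan(R_0/R_1)$. Hence
\[
d(\xi_0,\xi_1)=1-\frac4\pi\arctan\frac{R_0}{R_1}=\frac4\pi\arctan\frac{R_1-R_0}{R_1+R_0}.
\]
The displayed flow has $E_1v=0$, and its pair $(u^2,w^2)$ is affine in $r^2$. Along each ray, its state therefore traces the path $[\xi_0,\xi_1]$ of Lemma~\ref{lem:d}. Thus the flow is admissible and attains the bound.
\end{proof}

\subsection{The saddle flow}

Let $m_b\equiv1$ and $\psi_b=X_1X_2$. Without obstacles or changes of density, the minimum on the unit square is $2/\pi$; see \cite[Section~6.3]{AG}.

\begin{proposition}[A vanishing infimum]
Let $\Omega$ be $(0,1)^2$ or a disk centered at the origin, and let $V>\max|v_b|$. Then $\inf_\cA\cC=0$ in both models. On the square, the infimum is not attained.
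\end{proposition}

\begin{proof}
On each streamline of the lifting, the speed $|X|$ is largest at the two ends, where it has the same value. Hence $\gamma_{\psi_b}$ has zero cost.

Suppose that $\cC(m,v)=0$ for an admissible flow on the square. Take the streamline on a good level $t\in(0,1)$. By the implicit function theorem, the nearby level curves fill a tube from the top side to the right side, which avoids $\Sigma$ and in which $m>0$. There $Ev\ge0$, so $m$ is nonincreasing along the flow. Since $m=1$ at both ends, $m\equiv1$ in the tube. Consequently, $\div v=0$ and $Ev=0$ there. Thus $v$ is a rigid motion in the tube, and $v_1$ is constant on an interval of the top side. But (A4) gives $v_2=-1$ and $|v_1|=X_1$ on that side, a contradiction.
\end{proof}

\subsection{Prescribing only the flux}

\begin{corollary}[Flux data alone]
Let $\Gamma$ be smooth, and let Assumption~\ref{ass} hold. If \textup{(A4)} is weakened to $\psi=\psi_b$ on $\Gamma$, then the infimum of $\cC$ is zero in both models.
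\end{corollary}

\begin{proof}
Choose $U$ with $\max|D\psi_b|<U<V$, and let $r$ be the signed distance to $\Gamma$, positive inside. Since $|j|<U$, there is a smooth $k$ with $|D\psi_b+kDr|=U$ on $\Gamma$. Let $\beta\in C_c^\infty(\Rr)$ satisfy $\beta(0)=0$, $\beta'(0)=1$, and $-\eps\le\beta'\le1$. Set
\[
\tilde\psi_b=\psi_b+\delta k\,\beta(r/\delta),\qquad\tilde m_b\equiv1 .
\]
As $\delta\to0$, we have $|D\tilde\psi_b|\le U+C\eps+o(1)$. Hence these data satisfy Assumption~\ref{ass} when $\eps$ and $\delta$ are small. They have the same flux $j$ and the constant door state $(U,1/U)$. The plan $\gamma_{\psi_b}$ has $w\ge1/U$, so its cost for the new data is zero. Theorem~\ref{thm:main} gives the conclusion.
\end{proof}

\section{Conclusions and future directions}

Under Assumption~\ref{ass}, on a simply connected planar domain, the least collision intensity with variable density or free obstacles is the value of a transport problem on the boundary. Only two sources of collisions remain: the change of state between entrance and exit, and the narrowing of lanes that the cuts impose.

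The theorem does not give the value of the constant-density problem without obstacles studied in \cite{AG}, where shear cannot be removed. Our constructions also use arbitrarily many lanes, and arbitrarily low densities or arbitrarily thin rails. It would be of interest to determine the excess cost caused by a positive lower bound on the density, or by a bound on the total length of the rails. For domains with fixed holes, we expect plans to record homotopy classes of paths, with additional cut constraints along paths that end on the holes.

\end{document}
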